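# On the length of zig-zagging with Graver test sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Improving a feasible point of a linear program by arbitrary maximal steps along circuits need not terminate, but one can always continue from the limit. For every rational matrix we determine, up to an absolute additive constant, the largest $k$ such that this procedure can take $\omega^k$ steps for some costs, right-hand side and two-sided bounds. It suffices to treat connected matrices. Let the kernel have dimension $d$. If it cannot be rescaled to the kernel of a totally unimodular matrix, then $k$ is $d-2$ or $d-1$, and rational data reach $d-2$. Otherwise $k=d/2-O(1)$, except for two explicit families with $k=0$ and $k=1$, and infinite runs need irrational data.

**AMS classification:** 90 C 05, 05 B 35

**Keywords:** Linear programming, Graver test sets, circuits, regular matroids

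## 1 Introduction

Let $A\in\mathbb Q^{m\times n}$ have a kernel of dimension $d\ge1$. We study the problems
$$\min\{c^\intercal z: Az=b,\ l\le z\le u\}$$
with real vectors $b,c,l,u$. The circuits of $A$ are the non-zero kernel vectors of minimal support, and they form a universal test set (Graver [7]). Hemmecke [8] gave a matrix for which a careless choice of circuits zig-zags towards a non-optimal point, and a two-phase rule that prevents this.

We ask how much can go wrong without such a rule, for a *given* matrix. A zig-zag converges, so we may resume from its limit. We may then meet another zig-zag, or a zig-zag of zig-zags.

**Definition 1** *(Runs and depth)*

*A **step** replaces a feasible point $z$ by $z+\alpha g$, where $g$ is a circuit with $c^\intercal g<0$ and $\alpha>0$ is maximal subject to feasibility. A **run** of ordinal length $\lambda$ is a family $(z_\beta)_{\beta\le\lambda}$ in which $z_{\beta+1}$ arises from $z_\beta$ by a step, and $z_\beta=\lim_{\gamma<\beta}z_\gamma$ at limit ordinals. The **depth** $\delta(A)$ is the largest $k$ such that some $b,c,l,u$ admit a run of length $\omega^k$.*

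The norm of a step is at most a constant times the decrease in cost. Hence these norms have a finite sum and the limits exist.

We call $A$ **regular** if scaling the variables turns $\ker(A)$ into the kernel of a totally unimodular matrix. We call $A$ **connected** if $\ker(A)$ is not a direct sum of two non-zero subspaces with disjoint supports. The depth of any matrix is the largest depth of its connected blocks (Lemma 3).

**Theorem 1** *(Non-regular case)*

*Let $A$ be connected and not regular. Then*
$$\max\{1,d-2\}\le\delta(A)\le d-1,$$
*and the lower bound is reached with rational data and a rational starting point. For $d\ge3$, the largest $k$ such that a run of length $\omega^k$ can end at a non-optimal point that is not a vertex is exactly $d-2$. If $m\geq 2$ and all $m\times m$ minors of $A$ are non-zero, then $\delta(A)=d-1$.*

Among regular matrices two families are exceptional. Discard the variables that vanish on $\ker(A)$, and keep only one from each class of variables that are proportional there. Then $A$ has **type 0** if $d=1$ or if, after scaling, the kernel is given by $z_1+\dots+z_{d+1}=0$. It has **type 1** if $d\ge3$ and, after scaling, the kernel is given by
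$$t=a+f=y_1+\dots+y_{d-1}.$$

**Theorem 2** *(Regular case)*

*There is an absolute constant $d_0$ such that the following holds for all connected regular $A$. If $A$ has type 0 then $\delta(A)=0$, and if it has type 1 then $\delta(A)=1$. In all other cases $1\le\delta(A)\le\lfloor (d-1)/2\rfloor$, and*
$$\delta(A)\ge\lfloor d/2\rfloor-3\qquad\text{if } d\ge d_0.$$

**Corollary 1** *All runs with rational $b,l,u,z_0$ are finite if and only if $A$ is regular. All runs with real data are finite if and only if every connected block of $A$ has type 0.*

Our lower bounds use the freedom to bound a variable from either side. In the standard form $z\ge0$ of [8] they therefore apply to $\begin{pmatrix}A&0\\ I&I\end{pmatrix}$. We do not claim them for $A$ itself in that form.

We close this section with the history of the question. Infinite augmentation sequences in networks with irrational capacities go back to Ford and Fulkerson [6], and Zwick [12] found the smallest such networks. That total unimodularity keeps circuit walks integral is well known, see Borgwardt and Viss [3]. Work on general matrices has concentrated on good choices of circuits, see De Loera et al. [4], Ekbatani et al. [5] and Natura [9].

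Ordinal running times were studied by Backman [1] for chip-firing. The closest work to ours is that of Backman and Huynh [2]. They prove that the Ford-Fulkerson algorithm takes at most $\omega^{|E|}$ steps on a network with arc set $E$, and they construct networks on which it takes $\omega^{\lfloor |E|/25\rfloor}$ steps. We borrow three of their ideas: counting tight constraints at limits, simulating Euclid's algorithm, and recharging an inner process from an outer one.

Their lower bound concerns specially designed instances. Here the matrix is prescribed, and the main task is to turn each of its dimensions into usable storage. This is done in Section 3. The choice of extreme parallel hyperplanes made there was suggested by the existence of simplicial cells in arrangements (Shannon [11]).

## 2 Flats and upper bounds

### 2.1 Flats

Put $V=\ker(A)$. A **coordinate** is a non-zero linear form on $V$ that is a multiple of a variable. Proportional variables can be merged by intersecting their bounds.

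A **flat** is a subspace of $V$ cut out by coordinates, and its coordinates are the non-zero restrictions of those of $V$. The circuits are the non-zero vectors of the one-dimensional flats. Every flat is spanned by its circuits. A non-zero flat is **connected** if it is not a direct sum of two non-zero subspaces such that each coordinate vanishes on one of them.

Given a basis of coordinates, we call the expansions of the other coordinates **rows**. The **basis graph** joins two basis coordinates if some row involves both. We use the following standard facts (Oxley [10], Chapters 4 and 6).

**(F1)** A flat is connected if and only if its basis graph is. In a connected flat, any two coordinates are both non-zero on some circuit.

**(F2)** $A$ is regular if and only if no two-dimensional flat has four pairwise non-proportional coordinates. In that case the variables can be scaled rationally so that all circuits are multiples of $\{0,\pm1\}$-vectors, and the rows for any basis of variables form a totally unimodular matrix.

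For regular $A$ we always use this scaling, up to signs.

**Lemma 1** *If $V$ is connected, then every connected flat $L\ne V$ has codimension one in some connected flat.*

**Proof.** Choose a basis such that $L$ is cut out by basis coordinates. By (F1), one of these is adjacent to a basis coordinate that does not vanish on $L$. Drop its equation. $\square$

**Lemma 2** *Let $L=\{z\in L':y(z)=0\}$ be a connected flat of codimension one in a flat $L'$. If $L'$ is connected, then it has two non-proportional circuits with $y\neq0$. Otherwise it has only one such circuit $h$ up to scaling, and every coordinate vanishes on $h$ or on $L$.*

**Proof.** Let $L'$ be connected and let $h$ be a circuit with $y(h)\ne0$. Some coordinate vanishes neither on $h$ nor on $L$. Its kernel contains a second circuit with $y\ne0$.

Otherwise let $L'=U\oplus U'$ be a decomposition, with $y$ vanishing on $U$. Then $L=U\oplus(U'\cap L)$. Since $L$ is connected, $U=L$ and $U'$ is a line. Every circuit lies in $U$ or in $U'$. $\square$

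**Lemma 3** *The depth of $A$ is the largest depth of its connected blocks.*

**Proof.** Each step changes one block only. If $\omega^k$ is partitioned into finitely many sets, then one of them has order type $\omega^k$. So in a run of length $\omega^k$, the steps of some block form a run of that length. Conversely, a run in a block is a run for $A$. $\square$

### 2.2 Upper bounds

A variable **blocks** a step if it changes during the step and ends at a bound. The **blocking set** $Z$ of a run of length $\omega^k$ consists of the variables that block arbitrarily late steps. For $k=0$ these are the variables blocking the only step.

For $k\ge1$ we always delete an initial segment, which preserves the length, and move the end point to the origin. We may then assume that only variables of $Z$ block, and that each of them does so at the value $0$, which is one of its bounds.

**Lemma 4** *As a set of forms on $V$, the blocking set of a run of length $\omega^k$ has rank at least $k+1$. For regular $A$ its rank is at least $2k+1$.*

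**Proof.** The case $k=0$ is clear. For $k\ge1$, cut the run into consecutive pieces of length $\omega^{k-1}$. Let $Z'\subseteq Z$ be the blocking set of the first piece and $z'$ its end point. All variables of $Z'$ vanish at $z'$.

If $Z'$ and $Z$ had equal rank, then all of $Z$ would vanish at $z'$, and nothing could block the next step. So the rank grows by at least one.

Suppose that $A$ is regular and that the rank grows by exactly one. The flat cut out by $Z'$ then has a one-dimensional projection to the variables in $Z$, spanned by the projection of a circuit. Hence $z'_Z\in\sigma\mathbb Z^Z$ for some $\sigma>0$. Each of the next $\omega$ steps preserves this property and changes some variable by at least $\sigma$. This contradicts convergence. $\square$

**Lemma 5** *If $A$ is regular and $Z$ is the blocking set of a run of length $\omega$, then some circuit has at least three non-zero entries in $Z$.*

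**Proof.** Otherwise each step brings one variable of $Z$ to zero and changes at most one other, by the same amount. The number of non-zero variables in $Z$ never increases, so it is eventually constant. From then on each step merely permutes their absolute values, which therefore cannot tend to $0$. $\square$

## 3 Registers

### 3.1 Main idea

Fix a linear cost function $c$ on a flat $L$, and linearly independent coordinates $x=(x_1,\dots,x_k)$ of $L$, called **registers**. A **move** is a vector $x(g)$ with a negative entry, where $g$ is a circuit of $L$ with $c(g)<0$. Applying it to a state $x\ge0$ means adding the largest multiple that keeps the state non-negative.

We call the content of a non-empty register a **token**. A **transfer** $i\to j$ is a move that is negative at $i$, positive at $j$ and zero elsewhere. The notations $i\to j+j'$, $\ i+i'\to j$ and $i\to0$ have the analogous meaning.

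A **program** is a well-ordered sequence of applications of finitely many different moves, with limits taken at limit ordinals. We require the multipliers to be positive and to have a finite sum.

Every program gives a run of the same length. Take $b=0$, start at a point of $L$ with the given register values, impose $x\ge0$, and put all other bounds far away. Finitely many moves remain moves under small changes of $c$. So rational registers and a rational initial state give rational data.

We shall find a few registers, the **core**, in a flat of bounded dimension. Every further dimension then supplies one more register, which can be filled and emptied by transfers.

### 3.2 Adding a register

Put $L_0=\{z\in L:x(z)=0\}$ and $L_i=\{z\in L:x_j(z)=0\text{ for all }j\ne i\}$. Register $i$ is **rich** if $L_i$ is connected, and **poor** otherwise.

**Definition 2** *(Extendable registers)*

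*The registers are **extendable** if*

1. *$L_0$ is non-zero and connected, and at least three registers are rich,*
2. *every poor register takes part in a transfer, and*
3. *no coordinate of $L$ equals $\alpha x_i-\beta x_j$ with $\alpha,\beta>0$ and distinct poor registers $i,j$.*

**Lemma 6** *(Extension lemma)*

*Let $L=\{z\in L':y(z)=0\}$ have codimension one in $L'$, and let both flats be connected. Let $x_1,\dots,x_k$ be extendable registers on $L$. Then they can be extended to coordinates of $L'$ which, together with $x_{k+1}=\pm y$, are extendable. For a suitable cost function all old moves remain moves, with last entry $0$, and there are transfers $i\to k+1$ and $k+1\to j$ for some $i,j\le k$.*

**Proof.** Let $S=\{z\in L':y(z)=-1\}$. The coordinates that are not multiples of $y$ define affine hyperplanes in $S$. The vertices of this arrangement are the circuits lying in $S$. Every non-empty intersection of hyperplanes contains a vertex, and by Lemma 2 there are at least two vertices.

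A *lift* of $x_i$ is a coordinate of $L'$ that restricts to $x_i$. Two lifts differ by a constant on $S$. For poor $i$, let $x_i^+$ be the largest and $x_i^-$ the smallest lift on $S$. For rich $i$, let $x_i^+=x_i^-$ be any lift. Call a vertex $v$ *positive* if $x^+(v)$ is a positive multiple of a unit vector, and *negative* if $x^-(v)$ is a negative multiple of one.

We claim that there are two positive vertices or two negative vertices.

*Case 1: $x_i^+-x_i^-=D>0$ on $S$ for some $i$.* The equations $x_i^-=0$ and $x_j^+=0$ for $j\neq i$ give a positive vertex with $x^+=De_i$. Symmetrically there is a negative vertex with $x^-=-De_i$. If a second register has different lifts $x_j^\pm$, we are done. So assume that $x_j^+=x_j^-$ for all $j\ne i$.

Register $i$ is poor. Let $h$ be the circuit given by Lemma 2 for $L_0\subset L_i$. Let $g$ be the circuit of a transfer between $i$ and some $j$. Some coordinate of $L$ vanishes on $g$ but not on $h$. By Lemma 2 it vanishes on $L_0$, so it equals $\sum\mu_rx_r$ with $\mu_i\ne0$. As it vanishes on $g$, we may assume $\mu_i,\mu_j>0$.

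A hyperplane of $S$ belonging to this coordinate has the two equivalent equations
$$\sum\mu_rx_r^+=\beta,\qquad \sum\mu_rx_r^-=\beta-\mu_iD .$$
If $\beta>0$, it contains a positive vertex with $x^+=(\beta/\mu_j)e_j$. If $\beta\le0$, it contains a negative vertex with $x^-$ a multiple of $e_j$. This proves the claim in Case 1.

*Case 2: $x^+=x^-$.* Write $x$ for these lifts and put $S_0=\{z\in S:x(z)=0\}$.

Suppose first that $S_0$ contains two vertices, and let $i$ be rich. The flat $\{z\in L':x_j(z)=0\text{ for }j\ne i\}$ has $L_i$ as a connected hyperplane, so it is connected by Lemma 2. By (F1) it has a circuit with $y\ne0$ and $x_i\ne0$, which gives a positive or a negative vertex. Three rich registers give three such vertices, and two of them are of the same kind.

Now suppose that $S_0$ contains only one vertex $o$. Every hyperplane that meets $S_0$ then contains $o$. Since $o$ is not the only vertex of $S$, some hyperplane $H$ misses $S_0$. It has an equation $\sum\mu_ix_i=1$. For each $i$ with $\mu_i\neq0$ it contains a vertex with $x=e_i/\mu_i$. So we are done if two of the $\mu_i$ are non-zero and have the same sign.

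We are also done if $\mu_i\ne0$ for a rich $i$. Indeed, $L_i$ has two non-proportional circuits $g$ with $x_i(g)\ne0$. A coordinate of $L_i$ that vanishes on such a $g$ does not vanish on $L_0$, so its hyperplanes meet $S_0$ and contain $o$. Hence both lines $o+\mathbb Rg$ are intersections of hyperplanes. They meet $H$ in two vertices with $x=e_i/\mu_i$.

In the remaining case $H$ involves either one poor register, or two poor registers with opposite signs. The first possibility gives a second lift of that register, contrary to $x^+=x^-$. The second contradicts condition 3. The claim follows.

Replacing $y$ by $-y$ interchanges the two kinds of vertices. So let $g\ne h$ be positive vertices, and take the registers $x^+$ and $x_{k+1}=y$. Perturb $c$ so that $c(g-h)\ne0$, say $c(g-h)<0$. Extend $c$ to $L'$ with $c(g)<0<c(h)$. Then $g$ and $-h$ give the two transfers. The old circuits lie in $L$, so the old moves survive.

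The flats $L_0,L_1,\dots,L_k$ are unchanged, so conditions 1 and 2 hold. For $i,j\le k$, condition 3 follows by restriction to $L$. Finally, a coordinate $\alpha x_i^+-\beta y$ with $i$ poor and $\alpha,\beta>0$ would give a lift larger than $x_i^+$ on $S$. $\square$

By Lemmas 1 and 6, an extendable core in a connected flat $L$ of a connected $V$ acquires $d-\dim L$ further registers. Following the transfers, we obtain for each further register $r$ a path from some core register to $r$ and a path from $r$ to some core register. The inner vertices of both paths are non-core registers of index less than $r$.

## 4 Non-regular case

### 4.1 Programs

A **splitting core** consists of three registers with moves
$$1\to2+3,\qquad 2\to1,\qquad 3\to1,\qquad 3\to0,$$
such that the first two, applied in turn, multiply a token in register 1 by a factor $\rho<1$.

**Lemma 7** *Let $k\geq 3$ registers be given. Suppose that the first three form a splitting core and that each later one has transfers from and to earlier ones. Then there is a program of length $\omega^{k-1}$ that starts at $e_1$ and ends at $0$.*

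**Proof.** The moves $1\to2+3$, $\ 3\to0$, $\ 2\to1$ multiply a token in register 1 by $\rho$ and leave nothing else behind. We call repeating them finitely often *shrinking*.

For $k=3$, a round consists of $\omega$ alternations of $1\to2+3$ and $2\to1$, which leave a single token in register 3, followed by $3\to1$.

For $k>3$, a round starts with $1\to2+3$. One of the two tokens is brought to the core register at which the path to register $k$ begins, using $3\to1$ if that is register 1. It is sent along this path, and the other token is moved to register 1. We then run the scaled program for $k-1$, which leaves register $k$ untouched. Finally the token in register $k$ returns to the core and to register 1.

In both cases we end the round by shrinking the token to at most half its size at the start of the round. All rounds are scaled copies of the first. So $\omega$ rounds have a finite sum of multipliers, have length $\omega^{k-1}$, and end at $0$. $\square$

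### 4.2 Finding a core

**Lemma 8** *If $A$ is connected and not regular and $d\ge4$, then some connected four-dimensional flat has a splitting core with three rich registers.*

**Proof.** Consider $r+2$ coordinates of an $r$-dimensional flat that span its dual space. Write two independent linear relations among them as a $2\times(r+2)$ matrix. We call the family *skew* if all columns are non-zero and four of them are pairwise non-parallel. A column is non-zero exactly when the other coordinates still span.

Let $L=\{y=0\}\subset L'$ and $S$ be as in Lemma 6. Lift a skew family of $L$ to $L'$. If the resulting hyperplanes have no common point in $S$, then $y$ occurs in the lifted relations. In that case the lifts and $y$ form a skew family of $L'$.

By (F2) and Lemma 1 there are connected flats $L^2\subset L^3\subset L^4$ of dimensions $2,3,4$ such that $L^2$ has a skew family. Suppose that its four lifts to $L^3$ meet in a point. Some line of the arrangement misses this point. Substitute it for the one of the four lines that is parallel to it, or for any of them if none is. The new lines are pairwise non-parallel and have no common point. Hence $L^3$ has a skew family $G$.

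Now lift $G$ to $L^4$, where $L^3=\{y=0\}$. If the lifts have no common point, then $L^4$ has a skew family. Otherwise they meet in a point $o$, and already any four of them meet only in $o$. Let $f$ be a coordinate whose hyperplane misses $o$. If $f$ can replace a member of $G$ so that the family stays skew on $L^3$, then again $L^4$ has a skew family.

Choose $v\in G$ such that the other four members are pairwise non-proportional on the plane $L^3\cap\{v=0\}$. If $f$ is proportional to $v$ on $L^3$, it can replace $v$. If $f$ is proportional to none of the four on this plane, keep three of them that span and replace the fourth. Otherwise $f$ is proportional on this plane to one member $v'$. It can replace $v'$ unless $f$ and the remaining members $p_1,p_2,p_3$ span only two dimensions. We are left with two cases.

*Case 1: $L^4$ has a skew family.* Choose a member $w$ such that the other five columns still have four directions. Among these five choose $f$ and $h$ whose directions are distinct and neighbouring. We can arrange that $f$ belongs to the parallel pair if there is one, and that the column of $h$ is not parallel to that of $w$. Solving the relations for $f$ and $h$ and scaling gives
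$$f=x_1+x_2+x_3+w,\qquad h=\eta_1x_1+\eta_2x_2+\eta_3x_3+\eta w,\qquad 0\le\eta_2<\eta_1<\eta_3 .$$
Define $\theta\in(0,1)$ by $\eta_1=\theta\eta_2+(1-\theta)\eta_3$. In the basis $(x_1,x_2,x_3,w)$ we have the circuits
$$(-1,\theta,1-\theta,0),\quad(1,-1,0,0),\quad(\eta_3,0,-\eta_1,0),\quad(0,0,-1,1).$$
They are linearly independent, as the values of $w,f,h$ show. So some $c$ is negative on all four, and we have a splitting core with $\rho=\theta$. In each $L_i$, the circuits with $w=0$ and with $f=0$ both have $x_i\ne0$. By Lemma 2 all three registers are rich.

*Case 2: the replacement fails.* Since $p_1,p_2,p_3,v'$ span, $f$ is not proportional to $v'$ on $L^3$. After scaling, $f=v+v'$ on $L^3$. The lifts of $G$ vanish at $o$, so they satisfy the same relations on $L^4$ as on $L^3$. After scaling $y$ we have
$$t:=v+v'=f+y\quad\text{on }L^4 .$$
The forms $t,p_1,p_2,p_3$ are pairwise non-proportional and span two dimensions. We can therefore choose $p=\pm p_i$ such that the other two $p_j$ are multiples of $p-\alpha t$ and $p-\beta t$ with $0<\alpha<\beta$.

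Take $x_1=p$, $x_2=-v$, $x_3=-y$. In the basis $(x_1,x_2,x_3,t)$ we have the independent circuits
$$(-\beta,1,1,-1),\quad(\alpha,-1,0,1),\quad(\alpha,0,-1,1),\quad(0,0,-1,1).$$
They give a splitting core with $\rho=\alpha/\beta$. The circuits $(\alpha,0,0,1)$ and $(\beta,0,0,1)$ show that register 1 is rich. The circuits $(0,0,-1,1)$ and $(0,0,1,0)$ do so for register 3, and register 2 is symmetric. $\square$

**Proof of Theorem 1.** Lemma 4 gives $\delta(A)\le d-1$. It also shows that a run of length $\omega^{d-1}$ ends at a vertex.

By (F2), some two-dimensional flat has coordinates $x_1$, $x_2$, $x_1+\mu x_2$, $x_1+\nu x_2$ with $0<\mu<\nu$. Here we take for $x_1,x_2$ two coordinates with neighbouring kernels. The circuits $(-\nu,1)$ and $(\mu,-1)$ are independent, so both can be made moves. Alternating them multiplies a token by $\mu/\nu$. This is a program of length $\omega$ with two registers.

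For $d\ge4$, the core of Lemma 8 is extendable, since $L_0$ is a line and no register is poor. Lemma 6 gives $d-1$ registers in all, and Lemma 7 gives a program of length $\omega^{d-2}$.

So for every $d\ge3$ we have a run of length $\omega^{d-2}$ with rational data that uses $d-1$ registers. From its end point one can move in both directions along the line on which the registers vanish. This point is not a vertex, and it is not optimal after a small perturbation of $c$.

Finally let $m\geq 2$ and let all $m\times m$ minors be non-zero. The case $d=2$ is settled, so let $d\ge3$. As in Case 1 above, any $d+2$ variables can be written as $x_1,\dots,x_d$, $f=\sum x_i$ and $h=\sum\eta_ix_i$. Now the $\eta_i$ are positive and distinct, and we number them so that $\eta_2<\eta_1<\eta_3$.

Take $c=f+h$. Every ordered pair of registers has a transfer, which keeps one of $f,h$ constant and decreases the other. Also $3\to0$ is a move. The circuit $1\to2+3$ with $f=h=0$ becomes a move after perturbing $c$. We have $\rho<1$ because $c$ has positive coefficients and decreases. Lemma 7 applies with $k=d$. $\square$

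## 5 Regular case

Throughout this section $A$ is connected and regular. All registers are variables up to sign, so transfers preserve the size of a token.

### 5.1 Four patterns

A flat has the pattern $\Theta(n_1,\dots,n_r)$ if its dual space is spanned by $r$ groups of coordinates, of sizes $n_1,\dots,n_r$, whose only relations say that all groups have the same sum. A vector that is $1$ on one member of each group and $0$ on the other members is then a circuit. A group can be made smaller by setting members to zero.

We need the following patterns, where $Y=y_1+y_2+y_3$.

| Pattern | Relations |
|---|---|
| I, $\Theta(2,2,2,2,2)$ | $e+e'=t+f_0=f_i-y_i\quad(i=1,2,3)$ |
| II, $\Theta(1,3,5)$ | $f=t+a+a',\quad e+e'=t+Y$ |
| III | $f=t+a,\quad f'=t'+a',\quad e+e'=t+t'+Y$ |
| IV, $\Theta(2,2,6)$ | $p+f=q+f',\quad e+e'=p+f+v+Y$ |

The corresponding flats are connected and have dimension at most $8$.

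**Lemma 9** *If $A$ is not of type 0, then some flat has the pattern $\Theta(1,2,2)$. If $A$ is not of type 0 or 1 and $d\ge d_0:=37^9$, then some flat has one of the patterns I to IV.*

**Proof.** Let $s\geq 2$ be the largest number of terms in a row, over all bases. A minimal dependent set of coordinates of any flat has at most $s+1$ members, since all but one of them can be lifted and completed to a basis of $V$. Choose a row with $s$ terms, and signs such that it reads $v_0+v_1+\dots+v_s=0$. Put $C=\{v_0,\dots,v_s\}$. By total unimodularity, in any other row the non-zero coefficients of $v_1,\dots,v_s$ are equal.

Suppose that $s<d$. By (F1), some row $r$ involves a non-empty set $T\subseteq\{v_1,\dots,v_s\}$ and a further basis coordinate $x$. Set the remaining basis coordinates to zero. Up to signs, $T$, $C\setminus T$ and $\{r,x\}$ are three groups with equal sums.

If $T$ or $C\setminus T$ had only one member, the other two groups would form a minimal dependent set of size $s+2$. So both have at least two members. We obtain $\Theta(1,2,2)$, and also IV if $s\ge11$.

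Suppose that $s=d$. Each coordinate not proportional to a member of $C$ is, up to sign, the sum of one part of a partition of $C$ into two parts of size at least two. Call it a *chord*. Without chords $A$ has type 0, and any chord gives $\Theta(1,2,2)$.

Now let $s=d\ge11$. A chord whose parts both have size at least three gives II. Otherwise all chords are sums of pairs, and if there is only one chord then $A$ has type 1. Two chords $v_1+v_2$ and $v_3+v_4$ give III. Two chords $r=v_1+v_2$ and $r'=v_2+v_3$ give IV, because
$$r+v_3=r'+v_1=-\sum_{i\notin\{1,2,3\}}v_i .$$

It remains to treat $s\le10$ and $d\geq d_0$. Let $x_1,\dots,x_j$ be a shortest path in the basis graph. Setting the other basis coordinates to zero leaves rows $x_i\pm x_{i+1}$. Together with $x_1$ and $x_j$ they form a minimal dependent set of size $j+1$. Hence the basis graph has diameter at most $9$, and so some vertex $x_0$ has at least $37$ neighbours.

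Take a minimal family of rows through $x_0$ that covers these neighbours. It has at least five members, and each contains a neighbour $x_i$ that occurs in no other member. Keep $x_0$ and five such $x_i$, and set the other basis coordinates to zero. The resulting rows $\pm x_0\pm x_i$ give I. $\square$

### 5.2 Programs

In each pattern the registers are all the listed coordinates except $e$, $e'$ and those named $f$. We call $y_1,y_2,y_3$ *storage registers* and the others *work registers*.

**Lemma 10** *In each of the patterns I to IV the registers are extendable for a suitable cost function. Moreover, finite programs perform the following operations, provided that the work registers hold no other token.*

1. *Move a token from a storage register to any empty register, or from a work register to an empty storage register.*
2. *Copy a stored token into an empty storage register.*
3. *Given exactly two stored tokens $\sigma>\tau$, replace them by $\sigma-\tau$ and $\tau$.*

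*All other registers end with their original contents.*

**Proof.** The cost function is $M(e-e')$ with $M$ large, plus the terms in the table below. A circuit through $e$ can be routed through $e'$ instead, so its register part is available in both directions. The letter $y$ stands for any storage register, and all moves have entries $0,\pm1$.

| | Further cost terms | Moves through $e$ or $e'$ | Other moves |
|---|---|---|---|
| I | none | $t\leftrightarrow y$, $\ t\leftrightarrow y_i+y_j$ | none |
| II | $Y-2a+a'$ | $t\leftrightarrow a$, $\ t\leftrightarrow a'$, $\ t\to0$ | $y\to t$, $\ t\to y+a$, $\ y+a'\to t$ |
| III | $Y-2a+a'+t'$ | $t\leftrightarrow a$, $\ t'\leftrightarrow a'$, $\ t\to0$ | $y\to t$, $\ t\to y+a$, $\ y+a'\to t'$, $\ t'\to t$, $\ t\to t'+a$ |
| IV | $-3Y-4p-2q-5v$ | $p\to0$, $\ p+q\to0$ | $y\to p$, $\ y\to p+q$, $\ v\to p+q$, $\ q\to y$, $\ p\to v$ |

Each move in the last column has $e=e'=0$, and the relations determine its entries at the coordinates named $f$. The resulting vector is a circuit of negative cost.

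In I, operation 1 goes through $t$. Operation 2 uses $t\to y_i+y_j$, and operation 3 uses $y_i+y_j\to t$.

In II and III, read $t'=t$ for II. A token in $a$ is deleted by $a\to t\to0$. Hence $t\to y+a$ and $t\to t'+a$ act as transfers, which gives operation 1. To copy, apply $y_i\to t$ and $t\to y_i+a$, and store the token in $a$. To subtract, bring $\tau$ to $a'$, apply $y+a'\to t'$ to the register holding $\sigma$, and store the token in $t'$.

In IV, the moves $y\to p+q$ and $v\to p+q$, followed by $p\to0$, act as transfers to $q$. This gives operation 1. To copy, apply $y_i\to p+q$ and $q\to y_i$, and store the token in $p$. To subtract, first copy $\tau$. Then bring $\sigma$ to $q$ and the copy to $p$, apply $p+q\to0$, and store the token in $q$.

It remains to check Definition 2. The flat $L_0$ is a line in II and III. In I and IV it is a plane with coordinates $e,e',e+e'$. The relations show that $L_i$ is connected for all registers except possibly $a$ and $a'$, and these take part in transfers.

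Suppose that $\alpha a-\beta a'$ were a coordinate with $\alpha,\beta>0$. Consider the plane given by $y_1=y_2=y_3=e=0$ together with $t=0$ in II, or with $f=f'=0$ in III. It would have the four coordinates $a$, $a'$, $a+a'$ and $\alpha a-\beta a'$. This contradicts (F2). $\square$

Let $\varphi=(1+\sqrt5)/2$. Operation 3 turns the pair $(\varphi\sigma,\sigma)$ into $(\sigma,\sigma/\varphi)$, which is the same pair divided by $\varphi$.

**Lemma 11** *Let a core from Lemma 10 be extended by $2j$ registers according to Lemma 6. Then there is a program of length $\omega^{j+1}$ that starts with stored tokens $\varphi$ and $1$ and ends at $0$.*

**Proof.** For $j=0$, repeat operation 3. For $j>0$, let $r-1$ and $r$ be the last two registers. A round proceeds as follows.

1. Apply operation 3.
2. Send a copy of one token to $r$, and then a copy of the other to $r-1$.
3. Run the scaled program for $j-1$.
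4. Return the token in $r-1$ to storage, and then the token in $r$.

Before a path to or from the core is used, we vacate its end in the core. This is possible because there are three storage registers and at most two other tokens in the core. The order in steps 2 and 4 ensures that the inner registers of each path are empty.

A round has length at least $\omega^j$ and divides the pair by $\varphi$. So $\omega$ rounds form the required program. $\square$

### 5.3 Matrices of type 1

**Lemma 12** *A matrix of type 1 admits no run of length $\omega^2$.*

**Proof.** The kernel is given by $t=a+f=\sum y_i$. Up to scaling, its circuits are

- $g_{a,i}$, with $t=a=y_i=1$,
- $g_{f,i}$, with $t=f=y_i=1$,
- the exchanges between $a$ and $f$ and between two of the $y_i$.

By the symmetry of $a$ and $f$ we may write the cost as $\gamma f+\sum c_iy_i$ with $\gamma\ge0$. Thus $g_{a,i}$ costs $c_i$ and $g_{f,i}$ costs $c_i+\gamma$. No improving exchange increases $f$ or decreases $a$.

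Consider a run of length $\omega^2$, normalized as in Section 2.2. Each variable in its blocking set $Z$ is bounded by $0$ from one side, and it changes in both directions at arbitrarily late steps. Let $Y^+$ and $Y^-$ consist of those $y_i\in Z$ with $y_i\ge0$ and $y_i\le0$, respectively.

A most expensive member of $Y^+$ is never increased by an exchange, for only a more expensive member of $Y^+$ could block that step. So it is increased by $g_{a,i}$ or $g_{f,i}$. Likewise a cheapest member of $Y^-$ is decreased only by $-g_{a,i}$ or $-g_{f,i}$. Hence
$$c_i<0\ \text{ on }Y^+,\qquad c_i>-\gamma\ \text{ on }Y^-. \tag{1}$$

By Lemma 5, the blocking set of each piece of length $\omega$ contains two of $t,a,f$. So $t=a=f=0$ at all limit times, and these variables change again afterwards. The first step that changes them must be blocked by some $y_i$. By (1) it is $g_{a,i}$ with $y_i\in Y^-$, or $-g_{f,i}$ with $y_i\in Y^+$. Negating all variables and swapping $a$ with $f$ interchanges these cases, so we assume that the first occurs.

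Then $t$ and $a$ take positive values, so neither blocks at an upper bound. Also some member of $Y^-$ has $c_i<0$, so a cheapest member is decreased by $-g_{f,i}$ at arbitrarily late steps. As $f$ vanishes at limit times, some step must increase $f$. It has the form $g_{f,j}$ with $c_j<-\gamma$, and by (1) only $f$ can block it. Thus $f\in Z$ and $f\le0$.

It follows that $-g_{f,i}$ with $y_i\in Y^-$ can only be blocked by $t$. Thus $t\in Z$ and $t\ge0$. Nothing can block $g_{a,i}$ with $y_i\in Y^+$. So a most expensive member of $Y^+$ is increased by $g_{f,i}$, and
$$c_i<-\gamma\ \text{ on }Y^+. \tag{2}$$

Now consider the non-negative quantities $t$, $-f$, $y_i$ for $y_i\in Y^+$, and $-y_i$ for $y_i\in Y^-$. By (1) and (2), every improving circuit decreases at most one of them. Every step brings one of them to zero: if $a$ blocks, then the step is some $-g_{a,i}$, and $a=t-f=0$ forces $t=0$.

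So each step empties one quantity and adds its value to some of the others. The smallest positive value therefore never decreases during the first $\omega$ steps. It is a lower bound for their lengths, which contradicts convergence. $\square$

**Proof of Theorem 2.** Lemma 4 gives $\delta(A)\le\lfloor(d-1)/2\rfloor$. For type 0, every circuit has at most two non-zero entries after merging variables, so $\delta(A)=0$ by Lemma 5.

Otherwise Lemma 9 gives the pattern $\Theta(1,2,2)$, which we write as $f=t+a$, $e=t+y$. For $c=3t+2a+2y$, the registers $t,a,y$ have the moves $a+y\to t$, $\ t\to a$ and $t\to y$. These perform Euclid's algorithm on $(a,y)=(\varphi,1)$. Hence $\delta(A)\ge1$, and Lemma 12 gives equality for type 1.

In the remaining case let $d\ge d_0$. Lemmas 9, 10 and 6 give a core with at least $d-8$ further registers. By Lemma 11,
$$\delta(A)\ge1+\lfloor(d-8)/2\rfloor=\lfloor d/2\rfloor-3.\qquad\square$$

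**Proof of Corollary 1.** Let $A$ be regular, and let $q$ be a common denominator of $l,u,z_0$ in the scaling of (F2). Every step preserves $\frac1q\mathbb Z^n$, so no run has $\omega$ steps. If $A$ is not regular, apply Theorem 1 to a non-regular block. The second statement follows from Lemma 3 and Theorems 1 and 2. $\square$

## 6 Conclusions

With two-sided bounds, the zig-zagging found in [8] occurs for every non-regular matrix. In the connected case it can be nested as deeply as the dimension allows, up to one level. Regularity removes it for rational data. For real data, regularity halves the depth up to an additive constant, and only the matrices of types 0 and 1 do substantially better.

We have not decided which non-regular matrices have depth $d-1$, nor found the exact depth of every regular matrix. It is also open how the classification changes when only the constraints $z\ge0$ are allowed, since the signs of the columns then matter.
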